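# Randomized Newton methods need polynomially many linear systems in black-box linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized nonsmooth Newton methods, penalty methods and interior point methods treat a linear program by solving systems with a matrix $A^\mathsf{T}WA$. We consider all methods that access the constraint matrix $A$ only through exact solutions of such systems with positive definite $W$. The weights need not be diagonal or well conditioned, and a method may use random numbers and unlimited computation. For large $m$ we construct random programs with $m$ constraints and a known centered starting point. With probability close to one, no such method lowers their duality gap by a fixed fraction within $m^{1/18}$ systems. Hence no rule for choosing weights and right-hand sides gives a polylogarithmic iteration bound in this model. The exponent is not claimed to be sharp. The main tool is a bound on the joint density of the answers to adaptively chosen Newton systems which is uniform in the weights.

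**Key words.** Perturbed Newton methods, Kojima's function, interior point methods, randomized algorithms, oracle complexity.

**AMS classification.** 90C05, 90C51, 90C60, 49M15, 60D05.

## 1 Introduction

Let $e\in\mathbb R^m$ be the vector of ones. Our subject is the linear program

$$\min\ -e^\mathsf{T}Ax\quad\text{subject to}\quad Ax\le e,\qquad A\in\mathbb R^{m\times n},\ A^\mathsf{T}A=I. \tag{1.1}$$

The point $x=0$ and the multiplier $e$ form a pair on the central path with duality gap $m$. Thus $\operatorname{val}(A):=\max\{e^\mathsf{T}Ax: Ax\le e\}$ lies in $[0,m]$. The KKT points correspond to the zeros of Kojima's function [11],

$$\Phi(x,y)=\big(A^\mathsf{T}(y^+-e),\ Ax-e-y^-\big),\qquad y^+=\max\{y,0\},\quad y^-=\min\{y,0\}. \tag{1.2}$$

Klatte and Kummer [10] showed that nonsmooth Newton, penalty, barrier and SQP steps arise from one family of perturbed derivatives of $\Phi$. For (1.1), with a primal regularization $t_0$, these are the matrices

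$$\begin{pmatrix}t_0I&A^\mathsf{T}D\\ A&-E\end{pmatrix},\qquad D=\operatorname{diag}(p_i),\quad E=\operatorname{diag}(1-p_i+t_ip_i),\quad p_i\in[0,1]. \tag{1.3}$$

If $t_0,\dots,t_m>0$, elimination of the dual step leaves a system

$$A^\mathsf{T}WA\,\Delta x=r_0+A^\mathsf{T}r \tag{1.4}$$

with the positive definite matrix $W=t_0I+DE^{-1}$. Interior point methods solve (1.4) with other weights.

The theory in [10] is local: it tells which perturbations preserve quadratic convergence near a regular solution. We ask what the freedom in (1.4) can achieve globally. Is there a rule for choosing $W$ and the right-hand sides such that the number of steps grows only polylogarithmically with $m$? We prove that there is none, deterministic or randomized, if (1.4) is the only access to $A$.

Short-step path following halves the gap with $O(\sqrt m)$ systems [19, Ch. 5]. Lee and Sidford [12] replaced $m$ by the rank of $A$, up to logarithmic factors. Their weights can be estimated from systems with random right-hand sides, so it matters that a lower bound covers randomization.

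The classical lower bounds restrict the iterates. Todd and Ye [17] obtained the order $m^{1/3}$ for a class of long-step primal-dual methods. The bounds in [1, 2, 7] concern trajectories near a central path.

Information-based bounds in the sense of [13] need no such restriction. They are known for second-order oracles of general smooth convex functions [3], and for matrix-vector products in eigenvalue problems [16], linear equations [6, 15], and packing and covering programs [8]. A bound for products does not transfer to (1.4), because one ill-conditioned solve may do the work of a complete Krylov iteration. We know of no published bound, polynomial in $m$, for randomized methods that solve (1.4) exactly.

Several ingredients have precedents. Hiding a chain of directions goes back to [13]. Sparse vectors planted in a random subspace were studied in [5], and truncated likelihood ratios for adaptive queries in [16]. Our density computation is of Kac–Rice type [4], and its parametrization is suggested by Gordon's comparison method [9].

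Section 2 states the result. In section 3 we show that Newton answers for a random subspace are encoded by vectors whose distribution is dominated by a uniform one. Section 4 constructs the hard programs. It reduces the theorem to a bound on the progress of a single step, which is proved in section 5.

## 2 Black-box Newton methods

### 2.1 The model and the main result

A *Newton call* consists of a symmetric positive definite matrix $W$ of order $m$ and vectors $r_0\in\mathbb R^n$, $r\in\mathbb R^m$. Its answer is the exact solution $\Delta x$ of (1.4), together with $A\Delta x$. For $W=I$ this includes products with $A$ and $A^\mathsf{T}$, and thus the cost vector.

A *black-box Newton method* knows $m$ and $n$. It chooses each call, and finally an output $\hat x\in\mathbb R^n$, as a measurable function of the earlier answers and a random seed.

**Theorem 1** (polynomial lower bound). *For each $\varepsilon\in(0,1)$ and all sufficiently large $m$, there are $n<m$ and a random $m\times n$ matrix $A$ with $A^\mathsf{T}A=I$ such that the following holds. For every black-box Newton method with at most $m^{1/18}$ calls, with probability at least $1-\varepsilon$,*

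$$\operatorname{val}(A)\ge(1-\varepsilon)m,\qquad\text{but}\qquad A\hat x\le e\ \Rightarrow\ e^\mathsf{T}A\hat x\le\varepsilon m. \tag{2.1}$$

*The probability refers to $A$ and the seed.* ◇

**Remark 1**

1. Under (2.1), a feasible output has duality gap at least $(1-2\varepsilon)m$ against every feasible multiplier. The initial gap was $m$.
2. By averaging, each method has a fixed matrix $A$ for which (2.1) holds with probability at least $1-\varepsilon$ over the seed.
3. Intermediate points may be infeasible. Line searches, higher-order corrections and arbitrary use of earlier answers are allowed. Each right-hand side counts as one call.
4. Methods that read the entries of $A$ are not covered. Neither are singular or indefinite weights, which can occur in (1.3) if some $t_i\le0$.

### 2.2 Passing to subspaces

Let $\mathcal U=\operatorname{ran}A$. A *subspace call* $(W,r)$, with $W$ positive definite, is answered by the unique pair

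$$(u,z)\in\mathcal U\times\mathcal U^\perp\quad\text{with}\quad Wu+z=r. \tag{2.2}$$

A *strategy* is a deterministic measurable rule for choosing such calls adaptively. We write $X_t$ and $Z_t$ for the spans of the vectors $u$ and $z$, respectively, in its first $t$ answers.

**Lemma 1.** *Given $\mathcal U$, let $A$ be a uniformly random isometry from $\mathbb R^n$ onto $\mathcal U$. A black-box Newton method with $T$ calls can be simulated by a random strategy, independent of $\mathcal U$, with $2T+1$ calls and with $A\hat x\in X_{2T+1}$.* ◇

*Proof.* We generate $A$ gradually. At any time it is defined on a subspace $S\subset\mathbb R^n$, and $AS$ lies in the span of the answers $u$. Conditionally on the past and on $\mathcal U$, the rest of $A$ is uniform.

To define $Ar_0$ for $r_0\notin S$, we need a uniform unit vector in $\mathcal U\cap(AS)^\perp$. We obtain it from a call $(I,g)$ with standard Gaussian $g$, by projecting $u$ onto $(AS)^\perp$ and normalizing. The call $(W,Ar_0+r)$ then returns $u=A\Delta x$. If $u\notin AS$, we give its normalized new component a uniform unit vector of $S^\perp$ as preimage. This determines $\Delta x$. Both extensions have the correct conditional law. One last call defines $A\hat x$. □

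### 2.3 Conventions and standard estimates

By $\|\cdot\|$ we denote the Euclidean or operator norm, by $\|\cdot\|_F$ the Frobenius norm, and by $\Pi_V$ the orthogonal projector onto $V$. The symbols $O$ and $\lesssim$ hide absolute constants, while $\tilde O$ and $\tilde\Theta$ also hide powers of $\log m$. All estimates are for large $m$ and are uniform in the strategy.

We use the following facts from [18]. In (T1)–(T3), $\theta\ge1$ and the assertion holds with probability at least $1-e^{-\theta}$.

- **(T1)** (Hoeffding) A linear form with unit coefficient vector in independent variables bounded by $B$ differs from its mean by $O(B\sqrt\theta)$.
- **(T2)** (Hanson–Wright) If $v$ has independent centered entries of variance one and sub-Gaussian norm $O(B)$, then $|v^\mathsf{T}Sv-\operatorname{tr}S|\lesssim B^2(\sqrt\theta\|S\|_F+\theta\|S\|)$.
- **(T3)** (Lévy) If $y$ is uniform on the sphere of radius $\sqrt N$ in $\mathbb R^N$, a 1-Lipschitz function of $y$ differs from its mean by $O(\sqrt\theta)$.
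- **(T4)** ($M^*$ bound) The section of a bounded set $K$ by a uniform subspace of codimension $q$ has expected diameter $O(q^{-1/2}\,\mathbb E\sup_{v\in K}g^\mathsf{T}v)$, where $g$ is standard Gaussian.

For $y$ as in (T3), comparison with Gaussian moments also gives

$$\mathbb E\exp(v^\mathsf{T}y)\le\exp(\|v\|^2/2). \tag{2.3}$$

## 3 The distribution of Newton answers

The answer (2.2) reveals more than the relations $u\in\mathcal U$ and $z\perp\mathcal U$, because $u$ and $z$ themselves depend on all of $\mathcal U$. In this section we bound the additional information independently of $W$.

Let $\omega_k$ be the area of the unit sphere in $\mathbb R^k$. We write $\det(W|V)$ for the determinant of the compression of $W$ to $V$.

### 3.1 One call

Let $F$ be a Euclidean space of dimension $N=p+q$, where $p,q\ge2$. Let $\mu$ be the uniform distribution on its $p$-dimensional subspaces. Fix a positive definite $W$ on $F$ and $r\in F\setminus\{0\}$. For almost every $\mathcal U$, both vectors in (2.2) are nonzero. We put

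$$\tilde u=\sqrt q\,\frac{u}{\|u\|},\qquad \tilde z=\sqrt p\,\frac{z}{\|z\|},\qquad y=\tilde u-\tilde z, \tag{3.1}$$

and call $y$ the *code* of the answer. (Kojima's variable will not occur again.) The code lies on the sphere of radius $\sqrt N$. Let $\sigma$ be the uniform distribution on this sphere, and let $\mathcal Y$ be the set of codes that occur.

**Lemma 2** (density of the code). *The code determines $(u,z)$. Let $\mu'$ be the uniform distribution on the $(p-1)$-dimensional subspaces of $F'=\{u,z\}^\perp$. For measurable $\varphi\ge0$,*

$$\int\varphi\,d\mu=\int_{\mathcal Y}\int\varphi(\mathbb Ru\oplus\mathcal U')\,J(y,\mathcal U')\,\mu'(d\mathcal U')\,\sigma(dy), \tag{3.2}$$

*where, with a positive definite $W'$ on $F'$ that does not depend on $\mathcal U'$,*

$$J(y,\mathcal U')\le N^{O(1)}\binom Np\frac{\det(W'|\mathcal U')}{\det(I+W')}. \tag{3.3}$$

◇

*Proof.* Suppose two answers have the same code. Then $\tilde u_1^\mathsf{T}\tilde z_2=\tilde u_1^\mathsf{T}\tilde u_2-q\le0$, and likewise $\tilde u_2^\mathsf{T}\tilde z_1\le0$. Hence

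$$0\le(u_1-u_2)^\mathsf{T}(z_1-z_2)=-(u_1-u_2)^\mathsf{T}W(u_1-u_2),$$

so the answers coincide. The fibre of the map $\mathcal U\mapsto y$ therefore consists of the spaces $\mathbb Ru\oplus\mathcal U'$.

We compute the normal Jacobian of this map on a given fibre. Multiplying $W$ and $r$ by positive numbers changes no code, so we may assume $u=\tilde u$ and $z=\tilde z$. Let $W'$ be the Schur complement obtained by compressing $W$ to $z^\perp$ and eliminating the direction $u$.

A tangent vector of the Grassmannian is a linear map $S:\mathcal U\to\mathcal U^\perp$, measured in the Frobenius norm. Differentiation of (2.2) and (3.1) gives

$$\Pi_{\mathcal U^\perp}\dot u=Su,\qquad \Pi_{\mathcal U}W\dot u=S^\mathsf{T}z,\qquad \dot y=\Pi_{u^\perp}\dot u+\Pi_{z^\perp}W\dot u.$$

Orthonormal coordinates on the normal space of the fibre are

$$S_0=z^\mathsf{T}Su/\sqrt{pq},\qquad S_1=\Pi_{F'}Su/\sqrt q,\qquad S_2=\Pi_{F'}S^\mathsf{T}z/\sqrt p.$$

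The component of $\dot y$ in $\operatorname{span}\{u,z\}$ has length $\sqrt N|S_0|$. If $S_0=0$, then $\dot u\perp z$ and $W\dot u\perp u$. With $h=\Pi_{F'}\dot u$, we then have

$$\dot y=(I+W')h,\qquad \sqrt q\,S_1=h-\Pi_{\mathcal U'}h,\qquad \sqrt p\,S_2=\Pi_{\mathcal U'}W'h.$$

The map $h\mapsto(\sqrt qS_1,\sqrt pS_2)$ is block triangular with determinant $\det(W'|\mathcal U')$. So the normal Jacobian equals

$$\sqrt N\,p^{(p-1)/2}q^{(q-1)/2}\,\frac{\det(I+W')}{\det(W'|\mathcal U')}.$$

The volume of the fibre divided by that of the Grassmannian is $\omega_p\omega_q/(\omega_N\omega_{N-1})$. The coarea formula now gives (3.2) with

$$J=\frac{\omega_p\,\omega_q\,N^{N/2-1}}{\omega_{N-1}\,p^{(p-1)/2}q^{(q-1)/2}}\cdot\frac{\det(W'|\mathcal U')}{\det(I+W')}.$$

By Stirling's formula, the first factor is within $N^{O(1)}$ of $N^N/(p^pq^q)$, and hence of $\binom Np$. □

### 3.2 Several calls

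Let $L\ge2$ and $10L\le n\le m/2$. For orthogonal subspaces $X,Z\subset\mathbb R^m$, let $\mu_{X,Z}$ be the uniform distribution on the $n$-dimensional spaces $\mathcal U$ with $X\subset\mathcal U\subset Z^\perp$.

Fix a strategy and a subspace $X_*$, called the *base*, and consider spaces $\mathcal U\supset X_*$. Before call $t$, put

$$F=(X_*+X_{t-1}+Z_{t-1})^\perp.$$

We eliminate from (2.2) the component of $u$ in $X_*+X_{t-1}$ and that of $z$ in $Z_{t-1}$. This leaves an equation $\bar W\,\Pi_Fu+\Pi_Fz=\bar r$ in $F$, where the Schur complement $\bar W$ is positive definite. Its solution determines $(u,z)$.

If $\bar r=0$, the call is *idle* and we put $y_t=0$. Otherwise $y_t$ is the code of the reduced answer, with $p=\dim(\mathcal U\cap F)$. Given the base, the codes determine all answers and the next call. They are mutually orthogonal, and $y_t\in X_*+X_t+Z_t$.

We define a reference measure $Q$ on sequences of codes. At each non-idle call, draw $y_t$ uniformly from the sphere of radius $\sqrt{\dim F}$ in $F$, and discard the run if $y_t$ is not a code. Thus $Q$ has mass at most one.

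**Theorem 2** (adaptive calls). *Let $t,\ell,\dim X_*\le L+1$. Let $\Xi$ be a fixed $m\times\ell$ matrix plus $m^{-4}$ times a standard Gaussian matrix. Given $\Xi$, let $\mathcal U$ have the law $\mu_{X_*+\operatorname{ran}\Xi,\,0}$. Let $\Gamma_i$ be the Gram matrix of the projection of $\Xi$ onto $(X_*+X_i)^\perp$, let $\rho$ be the number of non-idle calls among the first $t$, and put*

$$\Lambda=(\det\Gamma_0)^{(m-n)/2}\,(\det\Gamma_t)^{-(m-n-\rho)/2},$$

*with $\Lambda=1$ if $\ell=0$. Then, for every measurable $w\ge0$,*

$$\mathbb P\big(\Lambda\le w(y_1,\dots,y_t)\big)\le m^{O(L^2)}\int w\,dQ. \tag{3.4}$$

*In particular, for $\ell=0$ the law of the codes is at most $m^{O(L^2)}Q$.* ◇

*Proof.* Repeated application of Lemma 2 gives

$$\int\varphi\,d\mu_{X_*,0}=\int\!\!\int\varphi\,\prod_iJ_i\ d\mu_{X_*+X_t,Z_t}\,dQ, \tag{3.5}$$

with one factor $J_i$ for each non-idle call.

*Moments of the factors.* We claim that

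$$\int\prod_iJ_i\ d\mu_{X',Z_t}\le m^{O(L^2)} \tag{3.6}$$

whenever $X_*+X_t\subset X'\subset Z_t^\perp$ and $\dim X'\le3L+3$.

For subspaces $V,V'$ of equal dimension, let $\Delta(V,V')$ be the squared inner product of their unit multivectors. Apply the Cauchy–Binet formula in an eigenbasis of $W'$. It writes the quotient of determinants in (3.3) as $\sum_\nu\pi_\nu\Delta(\mathcal U',V_\nu)$, where $\pi_\nu\ge0$ and $\sum\pi_\nu\le1$. Neither $\pi_\nu$ nor $V_\nu$ depends on $\mathcal U'$.

Under $\mu_{X',Z_t}$, the space $\mathcal U'$ is the orthogonal sum of a fixed space and a uniform subspace $\mathcal U''$ of $(X'+Z_t)^\perp$. Let $p'$ and $q'$ be the dimension and codimension of $\mathcal U''$ there. Contract the multivector of $V_\nu$ with that of the fixed space, and project onto $(X'+Z_t)^\perp$. The result is decomposable and has norm at most one. Hence $\Delta(\mathcal U',V_\nu)\le\Delta(\mathcal U'',V'_\nu)$ for a fixed $V'_\nu\subset(X'+Z_t)^\perp$.

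Represent $\mathcal U''$ as the range of a Gaussian matrix. The range is independent of the Gram determinant, and Gaussian Gram determinants are products of independent $\chi^2$ variables. Therefore

$$\mathbb E\,\Delta(\mathcal U'',V'_\nu)^t=\prod_{j=0}^{t-1}\prod_{i=1}^{p'}\frac{i+2j}{q'+i+2j}\le m^{t^2}\binom{p'+q'}{p'}^{-t}.$$

The binomial coefficient here differs from that in (3.3) by a factor $m^{O(L)}$. By Minkowski's inequality, each $J_i$ has $L^t$-norm at most $m^{O(L)}$. Hölder's inequality yields (3.6). This settles the case $\ell=0$.

*The planted columns.* We use the linear Blaschke–Petkantschin formula [14, §7.2] in the following form. Let $\mathcal U$ range over the $p$-dimensional subspaces of $\mathbb R^N$, and let $\mu_\Xi$ be uniform on those containing $\operatorname{ran}\Xi$. Then

$$\int_{(\mathbb R^N)^\ell}\int\varphi(\Xi,\mathcal U)\,d\mu_\Xi\,d\Xi=b_{N,p}\int\!\!\int_{\mathcal U^\ell}\varphi(\Xi,\mathcal U)\det(\Xi^\mathsf{T}\Xi)^{(N-p)/2}\,d\Xi\,d\mu, \tag{3.7}$$

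where $b_{N,p}=\prod_{i=0}^{\ell-1}\omega_{N-i}/\omega_{p-i}$.

Work in $X_*^\perp$, so that $N=m-\dim X_*$ and $p=n-\dim X_*$. Let $f$ be the Gaussian density of the projected matrix $\Xi$. Apply (3.7) and then (3.5). Split the columns of $\Xi$ into their components in the explored part of $\mathcal U$ and in $(X_*+X_t+Z_t)^\perp$, and apply (3.7) backwards in the latter space. Together with (3.6), this gives

$$\mathbb P(\Lambda\le w)\le m^{O(L^2)}\frac{b_{N,p}}{b_{N-2\rho,\,p-\rho}}\int\!\!\int_{((X_*+Z_t)^\perp)^\ell}\mathbf 1_{\{\Lambda\le w\}}\,\Lambda\,f(\Xi)\,d\Xi\,dQ.$$

The quotient of the constants is at most $m^{O(L^2)}$. The integral of $f$ over a subspace of codimension $\rho\ell$ is at most $m^{4\rho\ell}$. This proves (3.4). □

## 4 A family of hard programs

### 4.1 Construction

Put $L=4\lfloor m^{1/18}\rfloor+2$ and

$$B=L\log m,\qquad n=\Big\lfloor\frac{m}{L\log^5m}\Big\rfloor,\qquad \beta=\frac{B^2\log m}{\sqrt{mn}},\qquad \tau=4Lm^2\beta^2. \tag{4.1}$$

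Thus $m=\Theta(L^{18})$, $n=\tilde\Theta(L^{17})$ and $\tau=\tilde\Theta(L^6)$. Moreover $m^{O(L^2)}=\exp(o(B^2))$.

Let $a_1,b_1,\dots,a_L,b_L\in\mathbb R^m$ have independent entries. Each entry equals $-B$ with probability $1/(1+B^2)$, and $1/B$ otherwise. So it has mean zero and variance one. Put

$$s_0=e,\qquad s_j=(a_j+b_j)/\sqrt2,\qquad d_j=(a_j-b_j)/\sqrt2,$$

$$\xi_j^0=(s_j+d_{j+1})/\sqrt2\quad(0\le j<L),\qquad \xi_L^0=s_L. \tag{4.2}$$

Let $\Xi^0$ have these columns. Let $\Xi=(\xi_0,\dots,\xi_L)$ be $\Xi^0$ plus $m^{-4}$ times an independent standard Gaussian matrix. Draw $\mathcal U$ from $\mu_{\operatorname{ran}\Xi,0}$, and let $A$ be a uniformly random isometry onto $\mathcal U$.

The idea is as follows. Since $d_j+s_j=\sqrt2a_j$ has only small positive entries, the complete chain (4.2) adds up to an almost feasible vector. A partial sum ends with some $d_j$, whose large positive entries block a long step. The missing vector $s_j$ is essentially $-|d_j|$, and it is uncorrelated with every fixed linear image of $d_j$. The random part of $\mathcal U$ prevents a direct detection of the later columns.

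Let $\mathcal E$ be the event that $\|\Xi-\Xi^0\|\le m^{-3}$ and that the Gram matrix of $e,a_1,b_1,\dots,a_L,b_L$ differs from $mI$ by at most $mL^{-6}$ in norm. The squared Frobenius norm of the latter difference has mean $O(mLB^2)$. Hence $\mathbb P(\mathcal E)=1-o(1)$ by Markov's inequality. On $\mathcal E$,

$$\|\Xi^\mathsf{T}\Xi-mI\|\le2mL^{-6}. \tag{4.3}$$

Let $R$ be the projector onto $(\operatorname{ran}\Xi)^\perp$, and write every vector as $u=\Xi c(u)+Ru$. A subscript $\ge j$ selects the components or columns with index at least $j$. The following property says that $t$ calls have found almost nothing beyond the first $2t$ columns:

$$(H_t)\qquad\text{there is a matrix } C\text{ with }\|C\|_F^2\le t\beta^2\text{ and }c_{\ge2t}(u)=CRu\ \text{ for all }u\in X_t.$$

**Theorem 3** (two columns per call). *For every strategy, $(H_{L/2})$ holds with probability $1-o(1)$.* ◇

We prove this in section 5. First we show that it implies the main result.

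### 4.2 Proof of Theorem 1

Assume $\mathcal E$ and $(H_{L/2})$, and put $\vartheta=1+\sqrt2L/B=1+o(1)$.

The vector $\sqrt2\sum_{j<L}\xi_j+\xi_L$ belongs to $\mathcal U$ and differs from $e+\sqrt2\sum_ja_j$ by $o(1)$ in norm. Its entries are at most $\vartheta+o(1)$, and their sum is $(1+o(1))m$. After scaling, we get $\operatorname{val}(A)\ge(1-o(1))m$.

By Lemma 1, it remains to show that $e^\mathsf{T}u\le o(m)$ for all $u\in X_{L/2}$ with $u\le e$. Consider

$$\zeta=e+\sqrt2\sum_{j=1}^Lb_j=s_0+\sum_{j=1}^L(s_j-d_j).$$

We have $\zeta\le\vartheta e$. On $\mathcal E$,

$$e^\mathsf{T}\zeta=(1+o(1))m,\quad \|\zeta\|^2\lesssim Lm,\quad |\zeta^\mathsf{T}\xi_L|\lesssim m,\quad |\zeta^\mathsf{T}\xi_j|\lesssim mL^{-5}\ \ (j<L). \tag{4.4}$$

Given all $a_j,b_j$ and $\Xi$, the space $R\mathcal U$ is uniform in $(\operatorname{ran}\Xi)^\perp$ and has codimension $m-n$ there. So $\|\Pi_{R\mathcal U}\zeta\|^2$ has conditional mean $O(Ln)$. We also apply (T4) to the image under $R$ of the unit $\ell_1$-ball, whose Gaussian width is $O(\sqrt{\log m})$. By Markov's inequality, with probability $1-o(1)$,

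$$\|\Pi_{R\mathcal U}\zeta\|\le\sqrt{Ln}\,\log m,\qquad \|Ru\|\le\frac{\log m}{\sqrt m}\,\|u\|_1\quad\text{for all }u\in\mathcal U. \tag{4.5}$$

Now let $u\in X_{L/2}$ satisfy $u\le e$ and $e^\mathsf{T}u\ge0$. Then $\|u\|_1\le2m$. By (4.5), $\|Ru\|\le2\sqrt m\log m$ and $|\zeta^\mathsf{T}Ru|\le2m/\sqrt{\log m}$.

The entries of $\Xi$ are $O(B)$, so (4.3) gives $\|c(u)\|\lesssim\sqrt LB$. Moreover $(H_{L/2})$ gives $|c_L(u)|\le\sqrt L\,\beta\|Ru\|=o(1)$. With (4.4), we conclude that $\zeta^\mathsf{T}u=o(m)$. Finally,

$$\vartheta\,e^\mathsf{T}u=(\vartheta e-\zeta)^\mathsf{T}u+\zeta^\mathsf{T}u\le(\vartheta e-\zeta)^\mathsf{T}e+o(m)=o(m).$$

All bounds are uniform in the strategy, so we may average over the seed. □

## 5 The progress of one Newton step

Fix $1\le t\le L/2$ and put $k=2t-1$. Let $(W,r)$ be the $t$-th call, and write

$$X=X_{t-1},\quad Z=Z_{t-1},\quad X_*=\operatorname{span}\{\xi_j:j\le k-2\},\quad \Omega=(a_k,b_k,\dots,a_L,b_L).$$

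Property $(H_{t-1})$ concerns the columns $j\ge k-1$, and $(H_t)$ concerns $j\ge k+1$. For $c=(c_{k-1},\dots,c_L)$, the definition (4.2) gives

$$\Xi^0_{\ge k-1}c=\tfrac{1}{\sqrt2}c_{k-1}s_{k-1}+\Omega Uc,\qquad \Omega Uc=\tfrac1{\sqrt2}c_{k-1}d_k+\Xi^0_{\ge k}c_{\ge k}, \tag{5.1}$$

with a fixed matrix $U$ such that $U^\mathsf{T}U=\operatorname{diag}(\frac12,1,\dots,1)$.

For $\lambda>0$, put $M=M_\lambda=\lambda W(I+\lambda W)^{-1}$, so that $0\prec M\prec I$. Define

$$\begin{aligned}V_\lambda&=(I-M)(\mathbb Rr+Z)+M(X_*+X+\mathbb Rs_{k-1}),\\ V'_\lambda&=V_\lambda+\mathbb R\,Md_k,\\ V''_\lambda&=V_\lambda+M(Z+\operatorname{ran}\Xi+\operatorname{ran}\Omega).\end{aligned}$$

Each of these spaces is the image under $(I+\lambda W)^{-1}$ of a space of dimension $O(L)$ that does not depend on $\lambda$. The entries of their projectors, and those of $M_\lambda$, are rational functions of $\lambda$. These functions have degree $O(m^2)$ and are bounded by one, so their total variation is $O(m^2)$.

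Consequently, $m^{O(1)}$ values of $\lambda$ approximate each of these matrix curves to within $m^{-10}$, whatever the condition number of $W$. Operator norms in dimension $O(L)$ are controlled by nets of $e^{O(L)}$ unit vectors. Below, "taking nets" refers to these two union bounds.

### 5.1 Three typical properties

**(P1)** For all $\lambda$ and $S\in\{M,M^2\}$,

$$\|\Omega^\mathsf{T}S\Omega-(\operatorname{tr}S)I\|\lesssim B^2(\sqrt\tau\|M\|_F+\tau),\qquad \|\Pi_{V_\lambda}\Omega\|+\|\Pi_{V_\lambda}M\Omega\|\lesssim B\sqrt\tau.$$

**(P2)** There is a matrix $\bar\Xi$ with columns in $X_*+X+Z$ and $\|\bar\Xi\|\le2\sqrt\tau$ such that, for all $\lambda$,

$$\|\Pi_{V'_\lambda}(\Xi^0_{\ge k+1}-\bar\Xi)\|\lesssim B^2.$$

**(P3)** If call $t$ is not idle for the base $\operatorname{ran}\Xi$, its code $y$ for that base satisfies, for all $\lambda$,

$$|y^\mathsf{T}My-\operatorname{tr}M|\lesssim B\sqrt m,\qquad \|\Pi_{V''_\lambda}y\|\lesssim B.$$

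The essential point is that the last bound in (P2) does not contain $\tau$. To first order, what the method has learned about the later columns lies in the space it has already explored. This information is therefore not amplified by the next call.

**Lemma 3.** *With suitable absolute constants in (P1)–(P3), the probability that $\mathcal E$ and $(H_{t-1})$ hold while one of (P1)–(P3) fails is at most $e^{-B^2/2}$.* ◇

*Proof. Property (P3).* Condition on all $a_j,b_j$ and on $\Xi$. Use Theorem 2 with base $\operatorname{ran}\Xi$ and $\ell=0$. Under $Q$, given the earlier codes, $y$ is drawn uniformly from a sphere in a space of codimension $O(L)$.

The functions $y^\mathsf{T}My$ and $\|\Pi_{V''_\lambda}y\|$ have means $\operatorname{tr}M-O(L)$ and $O(\sqrt L)$. Their Lipschitz constants are at most $2\sqrt m$ and $1$. By (T3) and taking nets, (P3) fails on a set of $Q$-measure at most $e^{-B^2}$.

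For the rest of the proof, condition only on $a_j,b_j$ with $j<k$ and on $\xi_0,\dots,\xi_{k-2}$. This fixes $X_*$ and $s_{k-1}$. It does not change the law of $\Omega$ or of the remaining noise. We may assume $\|s_{k-1}\|^2\le m(1+L^{-6})$, since $\mathcal E$ fails otherwise. The codes $y_1,\dots,y_{t-1}$ and the measure $Q$ now refer to the base $X_*$. For each value of $\Omega$, we apply Theorem 2 to the matrix $\Xi_{\ge k-1}$ and the first $t-1$ calls.

*The factor $\Lambda$.* Assume $\mathcal E$ and $(H_{t-1})$. For a non-idle call $i$, let $\hat u_i=\tilde u_i/\|\tilde u_i\|$ and $h_i=\Xi_{\ge k-1}^\mathsf{T}\hat u_i$. The $\hat u_i$ are orthonormal and lie in $(X_*+X)\cap X_*^\perp$. The identity in $(H_{t-1})$ extends to $X_*+X$, so $h_i=\Gamma_0CR\hat u_i$. By (4.3), $\|\Gamma_0-mI\|\le2mL^{-6}$. Thus

$$h^2:=\sum_i\|h_i\|^2\le\tau/2.$$

We have $\Gamma_{t-1}=\Gamma_0-\sum_ih_ih_i^\mathsf{T}$. For a positive semidefinite $S$ with $\operatorname{tr}S\le\frac12$, one has $-\log\det(I-S)\le\operatorname{tr}S+(\operatorname{tr}S)^2$. Therefore

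$$\log\Lambda\le O(L^2\log m)+\frac{m-n-\rho}{2m}\,h^2+O(\tau L^{-6}+\tau^2/m).$$

The last term is $\tilde O(1)$. Put

$$Y=m^{-1/2}(y_1,\dots,y_{t-1}),\qquad G=(\Xi^0_{\ge k-1})^\mathsf{T}Y.$$

Since the columns of $\Xi$ are orthogonal to $Z$, we have $\Xi_{\ge k-1}^\mathsf{T}y_i=\sqrt{q_i}\,h_i$ with $m-n-\rho\le q_i\le m$. Together with $\|\Xi-\Xi^0\|\le m^{-3}$, this gives

$$\|G\|_F^2\le\tau,\qquad \Lambda\le m^{O(L^2)}\exp(\|G\|_F^2/2).$$

Let $\mathcal A$ be any event determined by the codes and $\Omega$. Theorem 2 yields

$$\mathbb P\big(\mathcal A\cap\mathcal E\cap(H_{t-1})\big)\le m^{O(L^2)}\int\mathbb E_\Omega\Big[\mathbf 1_{\mathcal A}\,\mathbf 1_{\{\|G\|_F^2\le\tau\}}\,e^{\|G\|_F^2/2}\Big]\,dQ. \tag{5.2}$$

On the right-hand side, $\Omega$ has its original law and is independent of the codes.

*Property (P1).* Fix the codes. Apply (T2), with $\theta=2\tau$, to the vectors $\Omega v$ with $\|v\|=1$ and to the matrices $M$, $M^2$, $\Pi_{V_\lambda}$ and $M\Pi_{V_\lambda}M$. Taking nets, (P1) fails with $\Omega$-probability at most $e^{-\tau}$. Likewise, by (T3), the bound

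$$\max_i\|y_i\|_\infty\lesssim\sqrt\tau \tag{5.3}$$

fails on a set of $Q$-measure at most $e^{-\tau}$. Each of these failures contributes at most $m^{O(L^2)}e^{-\tau/2}$ to (5.2).

*Property (P2).* Let $\mathcal A$ be the event that (5.3) holds and (P2) fails. For an integer matrix $K$ of the size of $G$, put

$$\psi_K=\exp\big(\langle K,G\rangle-\tfrac12\|K\|_F^2\big).$$

If $\|G\|_F^2\le\tau$ and $K$ is obtained by rounding $G$, then $\|K\|_F\le2\sqrt\tau$ and $e^{\|G\|_F^2/2}\le e^{O(L^2)}\psi_K$. There are $m^{O(L^2)}$ such matrices $K$. So it suffices to prove, for each of them,

$$\int\mathbb E_\Omega\psi_K\,dQ\le m^{O(L^2)},\qquad \mathbb E_\Omega[\mathbf 1_{\mathcal A}\psi_K]\le e^{-B^2}\,\mathbb E_\Omega\psi_K, \tag{5.4}$$

where the second inequality is for fixed codes.

For the first inequality, integrate the codes successively by (2.3). The integral is then at most

$$\mathbb E_\Omega\exp\Big(\frac1{2m}\|\Xi^0_{\ge k-1}K\|_F^2-\frac12\|K\|_F^2\Big).$$

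The first term in the exponent is a sum of independent nonnegative contributions of the $m$ rows. Each is at most $\delta=O(LB^2\tau/m)\le L^{-6}$. Their means add up to at most $\frac12(1+L^{-6})\|K\|_F^2$. Since $e^s\le1+(1+\delta)s$ on $[0,\delta]$, the expectation is at most $\exp(O(\tau L^{-6}))\le m^{O(L^2)}$.

For the second inequality, fix codes satisfying (5.3). Fix also $a_k$ and $b_k$, which determines all spaces $V'_\lambda$. By (5.1), $\psi_K$ is proportional to $\exp\langle\Theta,\Omega\rangle$, where $\Theta=YK^\mathsf{T}U^\mathsf{T}$. The columns of $\Theta$ lie in $X_*+X+Z$, and

$$\|\Theta\|_F\le2\sqrt\tau,\qquad \max_{i,j}|\Theta_{ij}|\lesssim\tau\sqrt{L/m}=\tilde O(L^{-5/2}).$$

Under the probability measure with density proportional to $\psi_K$, the remaining entries of $\Omega$ are still independent and bounded by $B$.

The logarithmic moment generating function $\phi$ of an entry satisfies $\phi'(0)=0$, $\phi''(0)=1$ and $|\phi'''|\le2B\phi''$. Hence the new mean of $\Omega_{ij}$ is

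$$\phi'(\Theta_{ij})=\Theta_{ij}+O(B\Theta_{ij}^2).$$

The matrix of remainders has Frobenius norm $\tilde O(BL^{-5/2}\sqrt\tau)=\tilde O(L^{3/2})\le B^2$.

Now $\Xi^0_{\ge k+1}=\Omega U_{\ge k+1}$ does not involve $a_k$ or $b_k$. Its new mean is therefore within $B^2$ of $\bar\Xi:=\Theta U_{\ge k+1}$. By (T1) with $\theta=2B^2$ and taking nets, (P2) holds with this $\bar\Xi$, except with probability $e^{-B^2}$. This proves (5.4).

The failure probabilities add up to at most $m^{O(L^2)}(e^{-B^2}+e^{-\tau/2})\le e^{-B^2/2}$. □

### 5.2 Estimating the new answer

**Lemma 4.** *The conditions $\mathcal E$, $(H_{t-1})$ and (P1)–(P3) imply $(H_t)$.* ◇

*Proof.* Suppose first that call $t$ is not idle for the base $\operatorname{ran}\Xi$. Let $y=\tilde u-\tilde z$ be its code. Both $\tilde u$ and $\tilde z$ are orthogonal to $\operatorname{ran}\Xi+X+Z$. Moreover $\|\tilde z\|^2=n-O(L)$ and $\|\tilde u\|^2\ge m/2$.

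There are $\alpha,\lambda>0$ and $c=(c_{k-1},\dots,c_L)$ such that the answer satisfies

$$u\in\alpha(\tilde u-\Xi_{\ge k-1}c)+X_*+X,\qquad z\in(\alpha/\lambda)\tilde z+Z. \tag{5.5}$$

Insert this and $\tilde u=y+\tilde z$ into $Wu+z=r$, and multiply by $(\lambda/\alpha)(I+\lambda W)^{-1}$. With $M=M_\lambda$, we obtain

$$w:=\tilde z+My\ \in\ M\Xi_{\ge k-1}c+V_\lambda\ \subset\ V''_\lambda. \tag{5.6}$$

*The size of $M$.* Since $\|w\|\le2\sqrt m$, property (P3) gives $|y^\mathsf{T}w|\lesssim B\sqrt m$. On the other hand, $y^\mathsf{T}w=y^\mathsf{T}My-\|\tilde z\|^2$. Hence $y^\mathsf{T}My$ and $\operatorname{tr}M$ both equal $(1+o(1))n$. Using $M^2\preceq M$, we get

$$\|w\|\lesssim\sqrt n,\qquad n/\sqrt m\lesssim\|M\|_F\lesssim\sqrt n.$$

Here $n/\sqrt m=\tilde\Theta(L^8)$, whereas $B^2\sqrt\tau=\tilde O(L^5)$. So (P1) shows that all singular values of $M\Omega$ and of $(I-\Pi_{V_\lambda})M\Omega$ equal $(1+o(1))\|M\|_F$. It also shows that

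$$\|\Omega^\mathsf{T}M\Omega-(\operatorname{tr}M)I\|\lesssim B^2\sqrt\tau\,\|M\|_F. \tag{5.7}$$

*The coefficients $j\ge k-1$.* By (5.1) and (5.6),

$$w=v+M\Omega Uc+\eta,\qquad v\in V_\lambda,\quad \|\eta\|\le m^{-3}\|c\|. \tag{5.8}$$

Projecting onto $V_\lambda^\perp$ gives the first of the following bounds. The other two follow from it:

$$\|M\|_F\|c\|\lesssim\|w\|\lesssim\sqrt n,\qquad \|v\|\lesssim\sqrt n,\qquad \|\eta\|\le m^{-2}. \tag{5.9}$$

*The coefficients $j\ge k$.* Multiply (5.8) by $(\Xi^0_{\ge k})^\mathsf{T}=U_{\ge k}^\mathsf{T}\Omega^\mathsf{T}$.

On the left, $\tilde z$ contributes $O(1)$, because $\Xi^\mathsf{T}\tilde z=0$. The term $My$ contributes at most $\|M\Omega\|\,\|\Pi_{V''_\lambda}y\|\lesssim B\sqrt n$.

On the right, $v$ contributes $O(B\sqrt{\tau n})$ by (P1), and $\eta$ contributes $O(1)$. By (5.7) and (5.9), the middle term is $(\operatorname{tr}M)c_{\ge k}+O(B^2\sqrt{\tau n})$. Therefore

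$$\|c_{\ge k}\|\lesssim B^2\sqrt{\tau/n}. \tag{5.10}$$

*The coefficients $j\ge k+1$.* Rewrite (5.8) as

$$\tilde z+My=v'+M\Xi^0_{\ge k}c_{\ge k}+\eta,\qquad v'=v+\tfrac1{\sqrt2}c_{k-1}Md_k\in V'_\lambda.$$

By (5.9), $\|v'\|\lesssim\sqrt n$. Multiply this equation by $D^\mathsf{T}$, where now $D=\Xi^0_{\ge k+1}-\bar\Xi$ is the matrix from (P2). The terms are estimated as follows.

- The columns of $\bar\Xi$ are orthogonal to $\tilde z$, so $D^\mathsf{T}\tilde z=O(1)$. Also $D^\mathsf{T}\eta=O(1)$.
- The columns of $MD$ lie in $V''_\lambda$, and $\|MD\|\lesssim\sqrt n$. So $D^\mathsf{T}My=O(B\sqrt n)$.
- By (P2), $D^\mathsf{T}v'=O(B^2\sqrt n)$.
- By (5.7) and $\|\bar\Xi\|\le2\sqrt\tau$,
$$D^\mathsf{T}M\Xi^0_{\ge k}c_{\ge k}=(\operatorname{tr}M)c_{\ge k+1}+O(B^2\sqrt{\tau n}\,\|c_{\ge k}\|).$$

By (5.10), the last error is $O(B^4\tau)=\tilde O(L^{10})$. This is smaller than $B^2\sqrt n=\tilde\Theta(L^{21/2})$. Hence $\|c_{\ge k+1}\|\lesssim B^2/\sqrt n$. By the choice of $\beta$, for large $m$,

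$$\|c_{\ge k+1}\|\le\beta\|\tilde u\|. \tag{5.11}$$

The vector $\tilde u$ is orthogonal to $RX$. Define the new matrix $C$ on $RX$ by deleting the first two rows of the old one. Put $C\tilde u=-c_{\ge k+1}$, and let $C$ vanish on $(RX+\mathbb R\tilde u)^\perp$. By (5.5), it represents $c_{\ge2t}$ on $X_t$. By (5.11), its squared Frobenius norm is at most $t\beta^2$. So $(H_t)$ holds.

If the call is idle, take $\tilde u=\tilde z=y=0$ and $\alpha=1$, and choose $\lambda$ with $\operatorname{tr}M_\lambda=n$. Then (5.5)–(5.8) hold with $w=0$, and the first inequality in (5.9) gives $c=0$. Thus $u\in X_*+X$, and $(H_t)$ follows from $(H_{t-1})$. □

*Proof of Theorem 3.* Property $(H_0)$ is trivial. By Lemmas 3 and 4, the probability that $(H_{L/2})$ fails is at most $1-\mathbb P(\mathcal E)+Le^{-B^2/2}=o(1)$. □

## 6 Conclusions

For linear programs, the positively regularized Newton schemes of [10] and the usual interior point methods all work with the systems (1.4). We have shown that a method which sees $A$ only through these systems needs more than $m^{1/18}$ of them in the worst case, even to lower the gap of a centered pair by a fixed fraction. Randomization, exact arithmetic, non-diagonal weights and unbounded condition numbers do not remove this polynomial growth.

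The worst-case number of systems needed by randomized methods to halve the gap thus lies between $m^{1/18}$ and $O(\sqrt m)$. Its exact order remains open. Our argument concerns finding a good feasible point; it does not bound the cost of merely estimating the optimal value.
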